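# Sharp Complexity Thresholds for Strongly Monotone Equilibrium Problems with Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint linearization with an exact penalty finds KKT points of nonconvex programs in a number of steps independent of the dimension. We determine when the same is possible for strongly monotone equilibrium problems. The constraints are smooth and their linearizations share a Slater point. Let $\sigma$ be the product of a bound on their multipliers and a bound on their negative curvature. Take any strongly monotone affine operator whose matrix is not symmetric and whose symmetric part has $k\ge100$ eigenvalues below $\sigma$. Then the worst-case number of constraint evaluations needed for a small relative accuracy $\varepsilon$ is $\varepsilon^{-\Theta(k)}$. The lower bound holds for randomized algorithms and a single constraint, and it extends locally to nonlinear operators that violate the Frobenius integrability condition. Moreover, for monotonicity modulus $\mu$, asymmetry $\gamma$ and diameter $R$, the smallest gap that can be guaranteed with a number of evaluations subexponential in the dimension is of order $\min\{\gamma,(\sigma-\mu)^+\}R^2$.

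**Keywords:** *Equilibria, nonconvex constraints, constraint linearization, exact penalization, oracle complexity*

## 1 Introduction

Equilibrium problems cover optimization, variational inequalities, saddle points and noncooperative games [1]. If the constraints are nonlinear, each step of a classical solution method is itself a nonlinear program. Taji and Fukushima [2] avoided this cost for variational inequalities by linearizing the constraints inside a gap function and adding an exact penalty. Bigi and Passacantando carried the idea over to equilibrium problems [3], and in [4] they gave descent methods whose parameters stay away from zero. Complexity bounds for monotone problems with functional constraints have followed [5, 6, 7].

All these results need convex constraints, although the underlying technique does not. In optimization, linearization and exact penalization handle nonconvex constraints [8] and reach an approximate KKT point in $O(\varepsilon^{-2})$ steps in any dimension [9]. Nonconvex constraints also occur in equilibrium models, but the uniqueness and convergence results that we know of ask the monotonicity of the problem to dominate the nonconvexity of the constraints (see [10, 11]). So there are two tractable cases: either there is an objective function, or the nonconvexity is small. Can a better merit function handle the remaining strongly monotone problems?

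This paper shows that in the worst case no algorithm can, and it measures the cost of leaving the two cases. We assume that the constraints are smooth and that their linearizations share a Slater point. Accuracy is measured by a penalized gap function in the spirit of [3, 4]. Let $F$ be the diagonal operator of the bifunction, and let $\sigma$ be a multiplier bound times a bound on the negative curvature of the constraints.

- Let $F$ be *any* strongly monotone affine operator, and let $k$ be the number of eigenvalues of its symmetric part below $\sigma$. If the matrix of $F$ is symmetric, $O(\varepsilon^{-2})$ constraint evaluations give relative accuracy $\varepsilon$. Otherwise, for $k\ge100$ and small $\varepsilon$, the worst-case number is $\varepsilon^{-\Theta(k)}$ (Corollary 4.1). A skew part of rank two is enough.
- For nonlinear $F$, the lower bound holds on small balls around any point where $F$ violates the Frobenius condition for being proportional to a gradient. The number $k$ is then computed from the Jacobian at that point (Theorem 4.1).
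- Suppose $F$ has monotonicity modulus $\mu$ and asymmetry at most $\gamma$, on a domain of diameter $R$. Linearization methods approach a gap of order $\min\{\gamma,(\sigma-\mu)^+\}R^2$ at a dimension-free rate. When $\sigma>\mu$, improving on this by more than an absolute factor takes $2^{\Omega(n)}$ evaluations in the worst case (Corollary 4.2).

Section 2 sets up the problem and the gap function. Section 3 proves the upper bounds by adapting known techniques. Section 4 proves the lower bounds, which are the main contribution, and adds a PPAD-hardness result for explicit data. Section 5 compares the results with earlier work.

## 2 Preliminaries

We study the problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C,\qquad C=\{x\in D: c_i(x)\le0,\ i=1,\dots,m\}. \tag{EP}$$

Norms are Euclidean, $t^+=\max\{t,0\}$, and $\nabla$ applied to a vector map denotes its Jacobian. We write

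$$\ell_i(x;y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad P(x)=\{y\in D:\ell_i(x;y)\le0,\ i=1,\dots,m\}.$$

The standing assumptions are the following.

- $D\subset\mathbb R^n$ is compact and convex, with diameter at most $R$.
- $f(x,\cdot)$ is convex and differentiable, and $f(x,x)=0$. The operator $F(x)=\nabla_yf(x,x)$ is continuously differentiable, $L$-Lipschitz and $\mu$-strongly monotone on $D$. Its *asymmetry* $\frac12\max_D\|\nabla F-\nabla F^T\|$ is at most $\gamma\le L$.
- The $c_i$ are twice continuously differentiable, and $-\rho I\preceq\nabla^2c_i\preceq HI$ on $D$ with $0\le\rho\le H$.
- There are $\hat x\in D$ and $\Lambda>0$ such that, for all $x\in D$ and all $i$,

$$\ell_i(x;\hat x)<0,\qquad\qquad c_i(x)\ge0\ \Longrightarrow\ \langle F(x)+\Lambda\nabla c_i(x),\hat x-x\rangle\le0. \tag{1}$$

For convex constraints, the first condition in (1) is Slater's. By compactness it implies the second one for all large $\Lambda$. We set

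$$\sigma=\Lambda\rho,$$

and we let $M$ be a common upper bound on $D$ for $L$, $\Lambda H$, $\|F\|/R$ and $\Lambda\|\nabla c_i\|/R$. If $f(x,y)=\langle F(x),y-x\rangle$, then $\langle\nabla_xf+\nabla_yf,y-x\rangle\ge\mu\|y-x\|^2$. Thus the key assumption of [4] holds in its strong form.

Without convexity, (EP) may have no solution. The natural target is then a *stationary equilibrium*, that is, a point $x\in C$ with $f(x,y)\ge0$ for all $y\in P(x)$. These are the points at which the methods of [4] stop. They solve (EP) when the constraints are convex, and they correspond to the quasi-Nash equilibria of [10]. Since $\hat x$ is a Slater point of $P(x)$, they are the points $x\in C$ for which some $\lambda\ge0$ satisfies

$$\Big\langle F(x)+\sum_i\lambda_i\nabla c_i(x),\,y-x\Big\rangle\ge0\quad\forall\,y\in D,\qquad\lambda_ic_i(x)=0\quad\forall\,i. \tag{2}$$

Put $v(x)=\max_ic_i(x)^+$ and $v(x;y)=\max_i\ell_i(x;y)^+$. On $D$ we have

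$$v(x;y)-\tfrac\rho2\|y-x\|^2\le v(y)\le v(x;y)+\tfrac H2\|y-x\|^2. \tag{3}$$

Accuracy is measured by the penalized gap function

$$\psi(x)=\max_{y\in P(x)}\langle F(x),x-y\rangle+2\Lambda v(x),\qquad x\in D.$$

For every $\lambda\ge0$, subtracting $\sum_i\lambda_i\ell_i(x;y)\le0$ inside the maximum gives

$$\psi(x)\le\max_{y\in D}\Big\langle F(x)+\sum_i\lambda_i\nabla c_i(x),x-y\Big\rangle-\sum_i\lambda_ic_i(x)+2\Lambda v(x). \tag{4}$$

Hence approximate KKT points have small $\psi$, and our lower bounds apply to them as well.

**Lemma 2.1** *The following statements hold.*

a) *A stationary equilibrium exists, and its multipliers satisfy $\sum_i\lambda_i\le\Lambda$.*

b) *$\psi\ge\Lambda v$ on $D$, and $\psi$ vanishes exactly at the stationary equilibria.*

c) *$\psi(x)\le7MR\,\|x-x^*\|$ for every $x\in D$ and every stationary equilibrium $x^*$.*

d) *If $m=1$, $\Lambda\ge1$, $x,y\in D$ and $\ell_1(x;y)=0$, then $\psi(x)\ge\langle F(x)+\nabla c_1(x),x-y\rangle+|c_1(x)|$.*

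**Proof.** a) The common Slater point makes the set-valued map $P$ continuous [12]. So the projection of $x-F(x)$ onto $P(x)$ depends continuously on $x$, and Brouwer's theorem gives a fixed point. It lies in its own $P(x)$, hence in $C$, and it is a stationary equilibrium.

For each active constraint, $s_i=-\langle\nabla c_i(x),\hat x-x\rangle$ is positive. By (2) with $y=\hat x$ and by (1), $\sum_i\lambda_is_i\le\langle F(x),\hat x-x\rangle\le\Lambda\min_is_i$, where $i$ ranges over the active constraints.

b) If $v(x)=0$, then $x\in P(x)$ and the claims are immediate. Otherwise let $\theta\in(0,1)$ be the largest ratio $c_i(x)/\langle\nabla c_i(x),x-\hat x\rangle$ among the violated constraints, attained at the index $i$. Then $y=x+\theta(\hat x-x)\in P(x)$, and (1) gives $\langle F(x),y-x\rangle\le\Lambda c_i(x)\le\Lambda v(x)$. Thus $\psi(x)\ge\Lambda v(x)>0$.

c) Use (4) with the multipliers of $x^*$. The map $F+\sum_i\lambda_i\nabla c_i$ is $2M$-Lipschitz and bounded by $2MR$. By (2), the three terms in (4) are at most $4$, $1$ and $2$ times $MR\|x-x^*\|$.

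d) We have $y\in P(x)$ and $\langle F(x),x-y\rangle=\langle F(x)+\nabla c_1(x),x-y\rangle-c_1(x)$. Moreover $2\Lambda c_1^+-c_1\ge|c_1|$. □

An *algorithm* knows $f$, $D$, $\hat x$ and all the constants. It may be randomized and has unlimited computing power. A *query* at a point of $\mathbb R^n$ returns the values of the constraints and all their existing derivatives there.

## 3 Descent methods

Given an operator $G$ and parameters $\pi,\alpha>0$, consider the penalized linearization step (see [13])

$$x^+=\arg\min_{y\in D}\Big\{\langle G(x),y-x\rangle+\pi\,v(x;y)+\frac\alpha2\|y-x\|^2\Big\}. \tag{5}$$

It costs one first-order query. When $D$ is a polyhedron, it is a convex quadratic program with linear constraints. Its optimality condition is

$$\langle G(x),x^+-y\rangle+\pi\big[v(x;x^+)-v(x;y)\big]\le\alpha\langle x^+-x,y-x^+\rangle\qquad\forall\,y\in D. \tag{6}$$

The first method exploits closeness to an optimization problem.

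**Algorithm 1**

(0) Choose $j\ge1$. Set $G=F$, $\pi=2\Lambda$, $\alpha=3M$ and $x^0=\hat x$.

(1) Compute $x^1,\dots,x^j$ by (5).

(2) Return the point among $x^0,\dots,x^{j-1}$ with the least value of $\psi$.

**Theorem 3.1** *For every $\sigma$, the output of Algorithm 1 satisfies $\psi\le\max\{6\gamma R^2,\ 17MR^2/\sqrt j\}$.*

**Proof.** Let $x_t=\hat x+t(x-\hat x)$ and $\Phi(x)=\int_0^1\langle F(x_t),x-\hat x\rangle\,dt$. Then

$$F(x)-\nabla\Phi(x)=\int_0^1t\,[\nabla F(x_t)-\nabla F(x_t)^T](x-\hat x)\,dt,$$

which has norm at most $\gamma R$. Put $d=x^+-x$. By (3) and by (6) with $y=x$,

$$(\Phi+2\Lambda v)(x^+)-(\Phi+2\Lambda v)(x)\le-\tfrac32M\|d\|^2+\gamma R\|d\|.$$

The right-hand side is at most $-M\|d\|^2/2$ whenever $\|d\|\ge\gamma R/M$. The function $\Phi+2\Lambda v$ is $4MR$-Lipschitz, so it varies by at most $4MR^2$ on $D$. Therefore one of the $j$ steps has $\|d\|\le\max\{\gamma R/M,R\sqrt{8/j}\}$.

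At that step, (6) gives $\langle F(x),x^+-y\rangle+2\Lambda v(x;x^+)\le3MR\|d\|$ for all $y\in P(x)$. Replacing $x^+$ with $x$ changes the left-hand side by at most $3MR\|d\|$. Hence $\psi(x)\le6MR\|d\|$. □

The second method exploits monotonicity. Suppose that an orthogonal projector $\Pi$ of rank $k$ and a number $\vartheta\in[0,\sigma]$ are given such that

$$F+\sigma\Pi\ \text{ is }(\sigma-\vartheta)\text{-strongly monotone on }D. \tag{7}$$

The choice $\Pi=0$, $\vartheta=(\sigma-\mu)^+$ is always possible. If $F$ is affine, one may instead take $\vartheta=0$ and project onto the eigenspaces of the symmetric part with eigenvalues below $\sigma$. The method searches a grid in the range of $\Pi$, as Vavasis [14] did for indefinite quadratic programs.

**Algorithm 2**

(0) Choose $\varepsilon\in(0,1]$. Set $\eta=\varepsilon M/2$, $\pi=\Lambda$, $\alpha=33M^2/\eta$ and $\delta=\varepsilon^2R/200$. Choose a $\delta$-net, with at most $(21/\varepsilon)^{2k}$ points, of the ball with centre $\Pi\hat x$ and radius $R$ in the range of $\Pi$.

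(1) For each point $p$ of the net, start from $\hat x$ and perform $\lceil135\,\varepsilon^{-2}\ln(5000/\varepsilon^2)\rceil$ steps (5) with

$$G(x)=F(x)+(\vartheta+\eta)(x-\hat x)+\sigma(\Pi x-p).$$

(2) Return the final point with the least value of $\psi$.

**Theorem 3.2** *If (7) holds, then the output of Algorithm 2 satisfies $\psi\le\vartheta R^2+\varepsilon MR^2$. The number of queries is $(21/\varepsilon)^{2k}\,O(\varepsilon^{-2}\ln(2/\varepsilon))$.*

**Proof.** The operator $\tilde F(x)=F(x)+(\vartheta+\eta)(x-\hat x)$ satisfies (1) with the same $\Lambda$, and it satisfies the bounds of Section 2 with $3M$ in place of $M$. Let $x^*$ be one of its stationary equilibria. Choose $p$ in the net with $\|p-\Pi x^*\|\le\delta$. The corresponding $G$ is $(\sigma+\eta)$-strongly monotone and $4M$-Lipschitz.

Write $a=\|x-x^*\|$, $a_+=\|x^+-x^*\|$ and $s=\|x^+-x\|$. By (2), Lemma 2.1 a) and $\nabla^2c_i\succeq-\rho I$,

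$$\langle\tilde F(x^*),x^+-x^*\rangle+\Lambda v(x^+)\ge-\tfrac\sigma2a_+^2 .$$

Furthermore,

$$\langle G(x)-\tilde F(x^*),x^+-x^*\rangle\ge(\sigma+\eta)a_+^2-4Msa_+-M\delta a_+ .$$

Insert these inequalities and (3) into (6) with $y=x^*$. This gives

$$\big(\tfrac\sigma2+\eta\big)a_+^2-\tfrac\sigma2a^2-\tfrac M2s^2-4Msa_+-M\delta a_+\le\tfrac\alpha2\big(a^2-a_+^2-s^2\big).$$

The last two terms on the left have total absolute value at most $\eta a_+^2/2+(16M^2s^2+M^2\delta^2)/\eta$. By the choice of $\alpha$,

$$(\alpha+\sigma+\eta)\,a_+^2\le(\alpha+\sigma)\,a^2+2M^2\delta^2/\eta.$$

After $j$ steps, therefore, $a^2\le R^2e^{-j\varepsilon^2/135}+\varepsilon^2R^2/5000$. The final point has $a\le\varepsilon R/50$. By Lemma 2.1 c), its gap for $\tilde F$ is at most $\varepsilon MR^2/2$. Its gap for $F$ exceeds this by at most $(\vartheta+\eta)R^2$. □

## 4 Lower bounds

A nonconvex constraint can add an almost arbitrary gradient to $F$, but it cannot add a rotation. We show that the rotation already present in $F$, even in a single plane, can drive a vector field along an exponentially long hidden tube.

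The layered tube is due to Hirsch, Papadimitriou and Vavasis [15], and Euclidean versions go back to Rubinstein [16]. The probabilistic argument follows the pattern of [17]. What we need in addition is that the field be a gradient plus a term generated by just two scalar functions, known in fluid mechanics as a Clebsch form. Let $J(w_1,w_2)=(-w_2,w_1)$.

**Lemma 4.1** *There are absolute constants $\omega_0,T_0>0$ with the following property. For all $T\ge T_0$ and $d\ge48$ there is a random pair of $C^\infty$ maps $U:\mathbb R^d\to\mathbb R$ and $h:\mathbb R^d\to\mathbb R^2$ such that:*

a) *$U-\|z\|^2/2$ and $h$ are supported in the open ball of radius $3$. These two maps and their first and second derivatives have norm at most $T$.*

b) *Let $\Theta=\nabla U+\nabla h^TJh$. Any algorithm that makes at most $T^{\omega_0d}$ queries to $(U,h)$ returns, with probability at least $0.99$, a point $z$ with $\|\Theta(z)\|\ge1/T$.*

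**Proof.** Let $\delta>0$ be smaller than a suitable absolute constant. It will be tied to $T$ in Step 4.

*Step 1: random vertices.* Put $N=\lfloor\delta^{-d/24}\rfloor-2$, and let $a_0,\dots,a_{N+1}$ be independent and uniform on the unit sphere. If $V$ is a fixed subspace of dimension at most $5$, then

$$\Pr[\operatorname{dist}(a_j,V)\le\delta]\le2^{d/2}\delta^{d-5}\le\delta^{d/2}. \tag{8}$$

To see this, multiply $a_j$ by an independent radius to get a uniform point of the unit ball. The product of the unit balls of $V$ and $V^\perp$ lies in the ball of radius $\sqrt2$, and comparing volumes gives (8).

Let $\mathcal G$ be the event that every $a_j$ is at distance greater than $\delta$ from the span of any five others. Its complement has probability at most $(N+2)^6\delta^{d/2}\le\delta^{d/4}$. The pair $(U,h)$ will be drawn conditionally on $\mathcal G$. On this event,

$$\Big\|\sum_j\xi_ja_j\Big\|\ge\delta\max_j|\xi_j|\quad\text{whenever at most six }\xi_j\text{ are nonzero}. \tag{9}$$

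*Step 2: the tube.* Let $B$ be the convolution of $(1-|t|)^+$ with a fixed even smooth probability density supported in $(-\frac14,\frac14)$. For each $t$, the numbers $B(t-j)$, $j\in\mathbb Z$, form a probability vector with mean $t$. They vanish unless $|t-j|<\frac54$, and $B\ge\frac12$ on $[-\frac12,\frac12]$. Define

$$\Gamma(t)=\sum_jB(t-j)\,a_j-\frac{a_0+a_1}2,\qquad\tfrac14<t<N.$$

Then $\|\Gamma\|\le2$ and $\|\Gamma'\|\le2$, while $\Gamma''$ and $\Gamma'''$ are bounded by absolute constants. For $t\le\frac34$ the curve is straight: $\Gamma(t)=(t-\frac12)(a_1-a_0)$.

If $|t-t'|\le3$, the identity $t-t'=\sum_j(j-t)[B(t-j)-B(t'-j)]$ shows that one of the brackets has absolute value at least $|t-t'|/30$. If $|t-t'|>3$, the two probability vectors have disjoint supports. So (9) gives

$$\|\Gamma(t)-\Gamma(t')\|\ge\frac\delta{30}\min\{1,|t-t'|\},\qquad\|\Gamma'\|\ge\frac\delta{30}.$$

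Let $\mathcal T$ be the set of points $z=\Gamma(\tau)+\nu$ with $\nu\perp\Gamma'(\tau)$ and $\|\nu\|<\delta^4$. This representation is unique. Indeed, two parameters of the same point differ by at most $60\delta^3$. Between them, the function $t\mapsto\langle z-\Gamma(t),\Gamma'(t)\rangle$ has derivative $-\|\Gamma'\|^2+O(\delta^3)<0$, so it cannot vanish at both.

By the implicit function theorem, $\mathcal T$ is open and $\tau,\nu$ are smooth functions of $z$, with

$$\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\langle\nu,\Gamma''(\tau)\rangle},\qquad\nabla\|\nu\|^2=2\nu.$$

Thus $\nabla\tau$ is a positive multiple of $\Gamma'(\tau)$, of norm at least $\frac14$. The first and second derivatives of $\tau$ and $\|\nu\|^2$ are bounded by an absolute power of $1/\delta$.

*Step 3: the field.* Put $r=\delta^4/5$. Choose smooth functions of one variable, with first and second derivatives bounded by an absolute power of $1/\delta$, as follows.

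- $\zeta$ takes values in $[0,1]$. It vanishes outside $[\frac5{16},N-\frac12]$, equals $1$ on $[\frac7{16},N-1]$, and is nondecreasing up to $\frac7{16}$.
- $Q$ is nondecreasing and constant near $0$. It satisfies $Q'=4$ on $[r,2r]$ and $Q=0$ on $[3r,\infty)$. In particular $Q\le0$.
- $p_-$ equals $4$ on $[0,r]$ and vanishes on $[\frac32r,\infty)$.
- $p_+$ equals $4$ on $[2r,3r]$ and vanishes outside $[\frac32r,4r]$.

On $\mathcal T$, with $Q$ and $p_\pm$ evaluated at $\|\nu\|$, set

$$U=\tfrac12\|z\|^2+\zeta(\tau)Q,\qquad h=\zeta(\tau)\big[p_+\,(\cos\tau,\sin\tau)+p_-\,(\cos\tau,-\sin\tau)\big].$$

Elsewhere set $U=\frac12\|z\|^2$ and $h=0$. Both modifications have compact support in $\mathcal T$, so $U$ and $h$ are smooth. Since $p_+p_-=0$, we have $\nabla h^TJh=\zeta^2(p_+^2-p_-^2)\nabla\tau$. Hence, on $\mathcal T$,

$$\Theta=z+\zeta Q'\frac\nu{\|\nu\|}+\big[\zeta'Q+\zeta^2(p_+^2-p_-^2)\big]\nabla\tau .$$

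We claim that

$$\|\Theta(z)\|\ge r\quad\text{unless }z\in\mathcal T\text{ and }\tau(z)>N-1. \tag{10}$$

Outside $\mathcal T$ we have $\Theta=z$. The straight part of the tube contains the ball of radius $r$ about the origin, so (10) holds there.

Suppose $\tau\le\frac7{16}$. The component of $\Theta$ orthogonal to $\Gamma'$ has norm at least $\|\nu\|$, which settles the case $\|\nu\|\ge r$. If $\|\nu\|<r$, the tangential component is the sum of $\Gamma(\tau)$ and $(\zeta'Q-16\zeta^2)\nabla\tau$. Both are nonpositive multiples of $a_1-a_0$, and the first has norm at least $\delta/16$.

Suppose $\frac7{16}\le\tau\le N-1$. Here $\zeta=1$ and $\|z\|\le3$, and there are three cases.

- If $\|\nu\|\le r$ or $2r\le\|\nu\|\le3r$, the tangential component has norm at least $16/4-3=1$.
- If $r\le\|\nu\|\le2r$, the component along $\nu$ is at least $4-3=1$.
- If $\|\nu\|\ge3r$, then $\Theta=\Gamma+s\Gamma'+\nu$ with $s\ge0$. For $\tau\le\frac58$, the vectors $\Gamma$ and $\Gamma'$ are parallel, so $\|\Theta\|\ge3r$. For $\tau\ge\frac58$, the coefficient of $a_0$ in $\Gamma+s\Gamma'$ is $B(\tau)-\frac12+sB'(\tau)\le-\frac18$. Then (9) gives $\|\Theta\|\ge\delta/8-\delta^4$.

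This proves (10).

*Step 4: the end of the tube is hidden.* Treat the output as a final query. The part $\mathcal T_i=\{z\in\mathcal T:\tau<i+\frac12\}$, and the maps $U,h$ on it, depend only on $a_0,\dots,a_{i+1}$.

Consider a simulated run, without conditioning on $\mathcal G$. Its $i$-th query $z^i$ is answered by the formulas of Step 3 if $z^i\in\mathcal T_i$, and by the pair $(\frac12\|z\|^2,0)$ otherwise. The latter answer is also used if $a_0,\dots,a_{i+1}$ violate the condition that defines $\mathcal G$. Then $z^i$ depends only on $a_0,\dots,a_i$ and on the algorithm's own randomness.

Suppose that $\mathcal G$ holds and $z^i\in\mathcal T\setminus\mathcal T_i$. The integer $j=\lfloor\tau(z^i)+\frac12\rfloor$ is at least $i+1$, and $a_j$ has weight at least $\frac12$ in $\Gamma(\tau(z^i))$. Therefore

$$\operatorname{dist}\big(a_j,\ \operatorname{span}\{z^i,a_0,a_1,a_{j-1},a_{j+1}\}\big)\le2\delta^4\le\delta .$$

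For fixed $j>i$, the vector $a_j$ is independent of these five vectors. By (8), the probability that this inequality holds for some pair $i<j\le N$ is at most $N^2\delta^{d/2}\le\delta^{d/4}$.

Hence, with conditional probability at least $0.99$ given $\mathcal G$, all simulated answers are correct and no $z^i$ with $i\le N-2$ lies in $\mathcal T\setminus\mathcal T_i$. The true run then coincides with the simulated one. By (10), $\|\Theta(z^i)\|\ge r$ for all these $i$.

Finally, $N-3\ge\delta^{-d/48}$. Choose an absolute constant $C_0$ such that $\delta^{-C_0}$ bounds both $1/r$ and the norms in a). Taking $\delta=T^{-1/C_0}$ proves the lemma. □

We now hide this field in one constraint, for a prescribed operator. At a point $x_0$ with $b=F(x_0)\ne0$, put $A=\nabla F(x_0)$, $S=(A+A^T)/2$ and

$$\gamma_0=\tfrac12\max\big\{\langle(A-A^T)p,q\rangle:\ p,q\perp b,\ \|p\|=\|q\|=1\big\}.$$

The equation $\gamma_0=0$ is the Frobenius integrability condition at $x_0$.

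**Theorem 4.1** *There are absolute constants $\omega,T_0>0$ with the following property. Let $F$ be continuously differentiable, $L$-Lipschitz and strongly monotone near $x_0$, with $b\ne0$ and $\gamma_0>0$. Let $0<\eta\le\sigma$, and suppose that $S$ has at least $k\ge100$ eigenvalues not exceeding $\sigma-\eta$. For $T\ge T_0$ put*

$$\kappa=\gamma_0+(\lambda_{\max}(S)-\sigma+\eta)^+,\qquad\chi=\gamma_0\min\{1,\eta/\kappa\}^2,\qquad H=T^8(\sigma+L^2/\chi).$$

*Let $D$ be a ball centred at $x_0$, contained in the region above, whose diameter $R$ is so small that*

$$R\le\frac{\chi\|b\|}{T^9H^2},\qquad\|\nabla F-A\|\le\frac\chi{T^9}\ \text{ on }D. \tag{11}$$

*Then, for every algorithm that makes at most $T^{\omega k}$ queries, there is a single $C^\infty$ constraint such that:*

a) *the assumptions of Section 2 hold with this $H$, with $\Lambda\rho=\sigma$ and with $M=2\|b\|/R$;*

b) *with probability at least $0.99$, the output $x\in D$ satisfies $\psi(x)>\chi R^2/T^8$.*

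**Proof.** Replace $F(x)$ with $F(x_0+rx)/r$ and a constraint $c(x)$ with $c(x_0+rx)/r^2$, where $r=R/20$. This divides $\psi$ by $r^2$ and preserves the hypotheses. So we may assume that $x_0=0$, that $D$ has radius $10$, and that $\|b\|\ge T^9H^2/\chi$.

All constants in $O(\cdot)$ are absolute, and $T_0$ is enlarged as needed. Note that $\chi\le\min\{\gamma_0,\eta\}$ and $\gamma_0\le\kappa\le2L$.

*Step 1: coordinates.* Let $e=b/\|b\|$ and $X=e^\perp$. Let $S_0$ and $K_0$ be the compressions to $X$ of the symmetric and skew parts of $A$. Since $\|K_0\|=\gamma_0$, there is a $K_0$-invariant plane $W\subset X$ on which $K_0=\gamma_0J$.

Let $E$ be the span of the eigenvectors of $S$ with eigenvalues at most $\sigma-\eta$. The space $E\cap X\cap W^\perp$ has dimension at least $k-3$. A skew form vanishes on some subspace of at least half the dimension. So this space contains a subspace $Z$, of dimension $d\ge(k-3)/2\ge48$, on which $\langle K_0\cdot,\cdot\rangle=0$.

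Let $Y$ be the orthogonal complement of $Z\oplus W$ in $X$. Write

$$x=\bar x+te,\qquad\bar x=z+w+u\in Z\oplus W\oplus Y .$$

*Step 2: the constraint.* Draw $(U,h)$ on $Z$ from Lemma 4.1, regarding $h$ as a map into $W$. Set

$$\beta=\frac{\min\{\eta,\kappa\}}{T^3},\qquad\chi'=\frac{\beta^2\gamma_0}{\kappa^2+\gamma_0^2}\in\Big[\frac\chi{2T^6},\frac\chi{T^6}\Big],\qquad\kappa'=\kappa+\frac{8T\gamma_0^2}{\chi'}.$$

Define

$$\begin{aligned}
g_1(\bar x)&=\chi'U(z)+\frac{\beta^2\kappa}{2(\kappa^2+\gamma_0^2)}\|h(z)\|^2-\beta\langle w,h(z)\rangle,\\
g(\bar x)&=g_1(\bar x)+\tfrac\kappa2\|w\|^2+\tfrac{\kappa'}2\|u\|^2,\\
q(\bar x)&=g(\bar x)-\tfrac12\langle S_0\bar x,\bar x\rangle,\\
c(x)&=q(\bar x)-\|b\|\,t .
\end{aligned}$$

One query to $c$ can be answered with one query to $(U,h)$.

On $D$, the function $g_1$ and its first two derivatives are $O(\beta T)$, hence at most $\min\{\eta,\kappa\}/2$ in norm. It follows that $\|\nabla^2q\|\le\kappa'+\kappa/2+L\le H$, and that $q$ and $\nabla q$ are $O(H)$.

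Since $z\in E$,

$$\langle S\bar x,\bar x\rangle\le(\sigma-\eta)\|\bar x\|^2+\kappa(\|w\|^2+\|u\|^2).$$

Therefore $\nabla^2c\succeq-(\sigma-\eta/2)I$ on $D$. Take $\Lambda=1+\eta/(2\sigma)$ and $\rho=\sigma/\Lambda$, so that $\rho\ge\sigma-\eta/2$.

Let $\hat x=5e$, and write $\ell$ for the linearization of $c$. Then $\ell(x;\hat x)=O(H)-5\|b\|\le-4\|b\|$ on $D$. If $c(x)\ge0$, this gives $\langle\nabla c(x),\hat x-x\rangle\le-4\|b\|$. Since $F+\nabla c=O(H)$,

$$\langle F(x)+\Lambda\nabla c(x),\hat x-x\rangle\le O(H)-2\eta\|b\|/\sigma\le0 .$$

So (1) holds. The bound $M=2\|b\|/R$ is valid because $\|b\|\ge T^9H$. This proves a), with $\hat x$ and all constants independent of $(U,h)$.

*Step 3: the reduced field.* Let $G(\bar x)=K_0\bar x+\nabla g(\bar x)$. We claim that, for $\|\bar x\|\le10$,

$$\|\Theta(z)\|\ge\frac1T\quad\Longrightarrow\quad\max_{\bar y\in X,\ \|\bar y\|\le5}\langle G(\bar x),\bar x-\bar y\rangle\ge\frac{\chi'}{4T}. \tag{12}$$

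If $\|\bar x\|\ge4$, take $\bar y=0$ and note that $\langle G(\bar x),\bar x\rangle=\langle\nabla g(\bar x),\bar x\rangle$. For $\|z\|\ge3$ this equals $\chi'\|z\|^2+\kappa\|w\|^2+\kappa'\|u\|^2\ge\chi'$. For $\|z\|<3$ it is at least $7\kappa-5\kappa\ge\chi'$.

If $\|\bar x\|\le4$, the maximum in (12) is at least $\|G(\bar x)\|$. The $W$-component of $G$ is $G_W=(\kappa I+\gamma_0J)w-\beta h$. Hence

$$w=\frac{\beta(\kappa I-\gamma_0J)h}{\kappa^2+\gamma_0^2}+(\kappa I+\gamma_0J)^{-1}G_W .$$

Substitute this into the $Z$-component. The terms in $\nabla h^Th$ cancel, and $K_0z$ and $K_0w$ have no $Z$-component. What remains is

$$G_Z=\chi'\,\Theta(z)-\beta\nabla h^T(\kappa I+\gamma_0J)^{-1}G_W+(K_0u)_Z .$$

The middle term has norm at most $\|G_W\|$. From $\langle G_Y,u\rangle=\kappa'\|u\|^2+\langle K_0z,u\rangle$ we get $\|u\|\le(\|G_Y\|+4\gamma_0)/\kappa'$. So the last term has norm at most $\|G_Y\|+\chi'/(2T)$. Altogether,

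$$\chi'\|\Theta(z)\|\le\sqrt3\,\|G(\bar x)\|+\frac{\chi'}{2T},$$

and (12) follows.

*Step 4: back to the gap function.* Fix $x\in D$ with $\|\Theta(z)\|\ge1/T$, and let $\bar y$ attain the maximum in (12). Choose $t'$ so that $y=\bar y+t'e$ satisfies $\ell(x;y)=0$. Then

$$|t'|=O(H/\|b\|),\qquad|t|\le\frac{|c(x)|+O(H)}{\|b\|}.$$

In particular $y\in D$. By (11),

$$F(x)+\nabla c(x)=G(\bar x)+\langle e,A\bar x\rangle e+tAe+O(\chi/T^9).$$

Lemma 2.1 d) and (12) now give

$$\psi(x)\ge\frac{\chi'}{4T}+|c(x)|-30L(|t|+|t'|)-O(\chi/T^9)\ge\frac\chi{8T^7}-O(\chi/T^9).$$

The second inequality uses $30L\le\|b\|$ and $LH/\|b\|\le\chi/T^9$. For large $T_0$ the result exceeds $400\chi/T^8=\chi R^2/T^8$.

Since $d\ge k/3$, Lemma 4.1 b) applies with $\omega=\omega_0/3$. Averaging over $(U,h)$ yields a fixed constraint for which b) holds. □

The hypothesis $\gamma_0>0$ has a simple meaning. If a smooth operator satisfies $\gamma_0=0$ throughout an open set on which it does not vanish, then Frobenius' theorem makes it locally a positive multiple of a gradient. Its stationary equilibria on small balls are then the KKT points of a nonlinear program. At any point with $\gamma_0>0$, by contrast, Theorem 4.1 applies with $k=n$, provided that $n\ge100$ and $\sigma>\lambda_{\max}(S)$.

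For affine operators the two sides match.

**Corollary 4.1** *Let $F$ be a strongly monotone affine operator on $\mathbb R^n$ with matrix $A$. Let $\sigma>0$, and let $k$ be the number of eigenvalues of $(A+A^T)/2$ smaller than $\sigma$. Let $\mathcal N(\varepsilon)$ be the least number of queries with which an algorithm reaches $\psi\le\varepsilon MR^2$, with probability at least $2/3$, on every problem of Section 2 with operator $F$ and $\Lambda\rho=\sigma$.*

a) *If $A=A^T$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-2})$.*

b) *If $A\ne A^T$ and $k\ge100$, then $\ln\mathcal N(\varepsilon)=\Theta(k\ln(1/\varepsilon))$ for all $\varepsilon\le\varepsilon_0$.*

*The implied constants are absolute. The number $\varepsilon_0>0$ depends only on $\sigma$, $\|A\|$, $\|A-A^T\|$ and the distance $\eta$ from $\sigma$ to the largest of the $k$ eigenvalues.*

**Proof.** Theorem 3.1 gives a), and Theorem 3.2 with $\vartheta=0$ gives the upper bound in b).

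For the lower bound, set $T=\varepsilon^{-1/34}$ and fix $R$. Since $F$ is onto, we can choose $x_0$ so that $b$ is orthogonal to an invariant plane on which $A-A^T$ attains its norm, and so that $\|b\|=T^9H^2R/\chi$. Then $\gamma_0=\|A-A^T\|/2$ and (11) holds. Moreover $\chi\ge\gamma_0\min\{1,\eta/(2L)\}^2$, with $L=\|A\|$.

In Theorem 4.1 the relative gap is larger than

$$\frac\chi{T^8M}=\frac{\chi^2}{2T^{33}(\sigma+L^2/\chi)^2}.$$

This is at least $T^{-34}=\varepsilon$ once $\varepsilon$ is small. Hence $\mathcal N(\varepsilon)\ge\varepsilon^{-\omega k/34}$. □

**Example 4.1** Let $F(x)=(x_1+x_2,\ x_2-x_1,\ x_3,\dots,x_n)$ with $n\ge100$. The first two components form the operator of [4, Example 2.1], and the symmetric part is the identity.

For $\sigma\le1$, Theorem 3.2 gives $\mathcal N(\varepsilon)=O(\varepsilon^{-2}\ln(2/\varepsilon))$. For every $\sigma>1$ and small $\varepsilon$, we have $\mathcal N(\varepsilon)=\varepsilon^{-\Theta(n)}$. If the two off-diagonal entries are deleted, $O(\varepsilon^{-2})$ queries suffice for every $\sigma$.

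The next result identifies the accuracy at which exponential cost begins.

**Corollary 4.2** *Let $\mu,\gamma,\sigma,R>0$ and $\chi=\min\{\gamma,(\sigma-\mu)^+\}$.*

a) *On every problem of Section 2 with these constants, and for every $\varepsilon\in(0,1]$, one of Algorithms 1 and 2 reaches $\psi\le6\chi R^2+\varepsilon MR^2$ with $O(\varepsilon^{-2}\ln(2/\varepsilon))$ queries.*

b) *If $\sigma>\mu$ and $n\ge100$, then reaching $\psi\le\omega_1\chi R^2$ with probability $2/3$ requires more than $2^{\omega_1n}$ queries in the worst case, where $\omega_1>0$ is an absolute constant. This holds for problems with modulus $\mu$, asymmetry at most $\gamma$, one constraint, an affine operator whose skew part has rank two, and $M=O(\sigma^4/\chi^3)$.*

**Proof.** For a), use Theorem 3.1 if $\chi=\gamma$, and Theorem 3.2 with $\Pi=0$ otherwise.

For b), let $F(x)=\mu x+\chi(-x_2,x_1,0,\dots,0)+b$, with $b$ along the last coordinate axis. Apply Theorem 4.1 with $x_0=0$, $k=n$, $\eta=\sigma-\mu$ and $T=T_0$. Here $\kappa=\gamma_0=\chi\le\eta$, so the $\chi$ of that theorem is the present one. Since $L\le\sigma$, we have $H=O(\sigma^2/\chi)$. Choosing $\|b\|=T_0^9H^2R/\chi$ gives (11) and the stated bound on $M$. □

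Hardness also occurs with explicit data. We use the theorem of Chen, Deng and Teng [18]: for some constant $a>0$, computing an $n^{-a}$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard.

**Proposition 4.1** *Fix a rational $\theta\in(0,1)$. Finding a point with $\psi$ below a prescribed inverse polynomial of the dimension is PPAD-hard. This holds even if $F$ is affine, $C$ is a polytope with one open Euclidean ball removed, $\mu=1-\theta$ and $L=\sigma=1+\theta$.*

**Proof.** For payoff matrices $P_1,P_2$ and mixed strategies $u=(u_1,u_2)$, put $\Xi u=(-P_1u_2,-P_2^Tu_1)$. Then $\|\Xi\|\le n$, and $\max_{u'}\langle\Xi u,u-u'\rangle$ is the sum of the two players' regrets.

Let $D$ be the product of the two simplices and $[-1,1]$. With $x=(u,t)$ and $p=(0,-10)$, define

$$F(x)=x-p+\tfrac\theta n(\Xi u,0),\qquad c(x)=\tfrac12\big(100-\|x-p\|^2\big).$$

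Then $\rho=H=1$ and $F+\nabla c=\frac\theta n(\Xi u,0)$. For any $\hat x=(\hat u,1)\in D$ we have $\ell(x;\hat x)=c(\hat x)+\frac12\|\hat x-x\|^2\le-6$. Since $\langle\Xi u,\hat u-u\rangle\le2$, condition (1) holds with $\Lambda=1+\theta$.

For each strategy pair $u'$, the equation $\ell(x;(u',t'))=0$ has the solution

$$t'=\frac{\frac12\|u\|^2-\langle u,u'\rangle+\frac12t^2}{10+t}\in[-1,1].$$

By Lemma 2.1 d), the sum of the regrets is at most $n\psi(x)/\theta$. So $\psi(x)\le\theta n^{-a-1}$ yields an $n^{-a}$-approximate equilibrium. □

## 5 Conclusions

The convexity of the constraints in [2, 3, 4] corresponds to $\sigma=0$. For strongly monotone problems satisfying (1), linearization and penalization keep a dimension-free rate up to $\sigma=\mu$. Beyond that value no merit function, line search or higher-order model can guarantee such a rate for all operators. The smallness conditions used in [10, 11] therefore reflect a real computational barrier.

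Exponential lower bounds for Brouwer fixed points [15, 16] concern an arbitrary unknown map. The hardness results for min-max optimization in [19, 20] and for variational inequalities in [21] use nonmonotone operators on convex sets. Those in [22] also cover convex-concave objectives, through constraints that move with the opponent's strategy. In Theorem 4.1 the feasible set is fixed, and the operator is prescribed, fully known and strongly monotone. Only one scalar constraint is hidden.

Three restrictions remain. The constants in the exponent of Corollary 4.1 are not sharp. For nonlinear operators, the lower bound is local while condition (7) is global, so the classification is complete only in the affine case. Finally, the query lower bound uses a Euclidean ball as $D$; for a polyhedral $D$ we have proved PPAD-hardness.
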